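# Stability of time-varying influence networks with prejudiced agents and fading self-confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time-varying Friedkin–Johnsen model in which, at every step, each agent is linked to a prejudiced individual, and the strengths of these links and prejudices are bounded away from zero. Such a model is known to be stable if the agents' self-confidence is uniformly positive, and it can be unstable if two agents have none. In this paper, we find the exact boundary between these cases. Each agent has its own nonincreasing lower bound on self-confidence, and we give a necessary and sufficient condition on these bounds for all the corresponding models to be stable. For bounds of order $k^{-\gamma_i}$, stability is guaranteed if the *load* $\sum_i\min\{\gamma_i/(1+\gamma_i),1/2\}$ is at most $1$ and at most one exponent exceeds $1$. Unstable models exist whenever the load is at least $5/3$. For networks of depth one, both constants are optimal, and the existence of an unstable model is equivalent to a scheduling problem known as pinwheel covering. At every depth, deciding whether given exponents guarantee stability is coNP-hard.

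## 1. Introduction

Many models of opinion formation are built on repeated averaging (DeGroot, 1974). In the model of Friedkin and Johnsen (1999), called the FJ model below, some agents also give weight to fixed *prejudices*. If the model is stable, the initial opinions are forgotten and the long-run opinions are determined by the prejudices. For a static network, stability depends only on whether every agent can reach a prejudiced one.

Proskurnikov et al. (2017) showed that time-varying networks behave differently. If every "frozen" network is stable and all nonzero weights, including all self-weights, are uniformly positive, then the time-varying model is stable. Two counterexamples show that this fails when two agents have zero self-weight. The authors note that uniform positivity is restrictive, since processes such as reflected appraisal can drive some self-weights to zero. Their alternative criterion, like its temporal-graph extension by Abedinzadeh and Akyol (2025), uses walks through successive networks whose weights exceed a fixed constant. Such walks need not exist once the self-weights fade.

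In consensus theory, the positive diagonal of the standard convergence theorem (Blondel et al., 2005) can be replaced by aperiodicity assumptions (Nowak, 2013). The least positive weight may also be allowed to decay slowly (Lorenz, 2007; Xia et al., 2024). Conditions of the latter type use one bound for the whole group, so they treat every agent as if it were the least self-confident one.

In this paper, we determine how much self-confidence the agents can lose, each at its own pace, when the frozen networks are uniformly stable. Theorem 1 gives an exact criterion for arbitrary nonincreasing lower bounds. For power-law bounds, Theorem 2 identifies the criterion at depth one with pinwheel covering (Kawamura and Soejima, 2020; Kawamura et al., 2025). Theorem 3 gives explicit conditions valid at every depth. They show that one agent may have no self-confidence at all, even while the others lose theirs. Theorem 4 relates the sharpness of the explicit stability condition to partitions of the integers into arithmetic progressions.

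## 2. Preliminaries and notation

The agents form the set $V=\{1,\dots,n\}$, where $n\ge2$. Vector inequalities are entrywise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. A *profile* is a vector $\gamma\in[0,\infty]^n$. We put $e^{-\infty}=0$, $1/\infty=0$ and $0\cdot\infty=0$.

A list of positive integers $(a_i)$, called *periods*, is *schedulable* if there is an infinite sequence of indices in which any two occurrences of $i$ are at least $a_i$ steps apart. Deciding this is the *pinwheel covering* problem. The integers $a_1,\dots,a_n$ are the moduli of an *exact covering system* if $\mathbb Z$ is a disjoint union of progressions $r_i+a_i\mathbb Z$, $i=1,\dots,n$.

## 3. The time-varying Friedkin–Johnsen model

The opinions $x(k)\in\mathbb R^n$ obey
$$x(k+1)=\Lambda(k)W(k)x(k)+[I-\Lambda(k)]u,\qquad k=0,1,\dots \tag{1}$$
Here $u$ is the vector of prejudices, $W(k)$ is row-stochastic, and $\Lambda(k)$ is diagonal with entries in $[0,1]$. The entry $w_{ii}(k)$ is the *self-confidence* of agent $i$. The model is *stable* if $\Lambda(k)W(k)\cdots\Lambda(0)W(0)\to0$.

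Following Proskurnikov et al. (2017), we write $(\Lambda,W)\in\mathbf{FJ}[\delta,\varepsilon,s]$ if from every agent some agent $j$ with $\lambda_{jj}\le1-\delta$ can be reached along at most $s$ arcs $i\to l$ of weight $w_{il}\ge\varepsilon$. We call $s$ the *depth*. Every Schur stable pair belongs to such a class with $s=n-1$.

Throughout, we fix an integer $s\ge1$ and constants $\delta\in(0,1]$ and $\varepsilon,c\in(0,1/2]$.

**Definition 1.** A pair $(\Lambda,W)$, and also the matrix $\Lambda W$, is *$\gamma$-admissible* if $(\Lambda,W)\in\mathbf{FJ}[\delta,\varepsilon,s]$ and $w_{ii}\ge ce^{-\gamma_i}$ for all $i$.

Larger entries of $\gamma$ impose weaker requirements, and $\gamma_i=\infty$ imposes none on $w_{ii}$.

## 4. Fading self-confidence: stability and convergence speed

This section addresses two questions:

- which lower bounds on self-confidence guarantee stability?
- how slow can convergence be when these bounds are constant?

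### 4.1 The stability criterion

A *hierarchy* of depth $s$ is a map $p$ of $V\cup\{0\}$ into itself such that $p(0)=0$ and $p^{s+1}(i)=0$ for all $i$. Node $0$ represents the prejudices. Agents with $p(i)=0$ are *roots*. The *star* with centre $v$ is the hierarchy with $p(v)=0$ and $p(i)=v$ for all other agents.

Given a profile $\gamma$ and hierarchies $p_0,p_1,\dots$, define the *levels* by $h_0(t)\equiv0$ and
$$h_i(0)=\infty,\qquad h_i(t+1)=\min\{h_i(t)+\gamma_i,\;h_{p_t(i)}(t)\},\qquad i\in V. \tag{2}$$
A high level means that the prejudices have reached the agent only through weak self-loops. By (2), the maximal level $H(t)=\max_ih_i(t)$ is nonincreasing.

**Definition 2.** Let $\kappa_s^t(\gamma)$ be the maximum of $H(t)$ over all sequences of hierarchies of depth $s$. The *critical level* is $\kappa_s(\gamma)=\lim_{t\to\infty}\kappa_s^t(\gamma)$.

The critical level is nondecreasing in $s$ and in $\gamma$, and $\kappa_s(\alpha\gamma)=\alpha\kappa_s(\gamma)$ for $\alpha>0$. Finite sequences with $H(t)\ge\kappa_s(\gamma)$ exist for every length $t$, and their prefixes have the same property. By König's lemma, some infinite sequence satisfies $H(t)\ge\kappa_s(\gamma)$ for all $t$. We call it *optimal*.

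**Lemma 1.** There is an integer $N=N(n,s)\ge1$ such that $\kappa_s(\gamma)=\kappa_s^N(\gamma)$ for every profile $\gamma$.

Thus, for given $n$ and $s$, the critical level is a piecewise linear function with finitely many pieces. It gives the exact stability condition.

**Theorem 1.** Let $\gamma(0)\le\gamma(1)\le\cdots$ be profiles. The following conditions are equivalent:

1. every model (1) in which $(\Lambda(k),W(k))$ is $\gamma(k)$-admissible for all $k$ is stable;
2. $\sum_{k}\exp[-\kappa_s(\gamma(k))]=\infty$.

The unstable models built in the proof have switching $\Lambda(k)$, but this can be avoided at the cost of one more agent and depth $s+1$. Add an agent with susceptibility $0$ and self-weight $1$, give all other agents susceptibility $1$, and let each root divide its weight equally between itself and the new agent. No entry of $\Lambda W$ indexed by $V\times V$ decreases, so instability persists.

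For constant bounds, the critical level gives the worst convergence speed up to a factor independent of $\gamma$. Put $b=\min\{\delta,\varepsilon,c\}$.

**Corollary 1.** The joint spectral radius $\rho$ of the set of $\gamma$-admissible matrices satisfies
$$\frac{b^N}{N}\,e^{-\kappa_s(\gamma)}\le1-\rho\le e^{-\kappa_s(\gamma)}.$$

### 4.2 Estimates of the critical level

**Definition 3.** The *share* of agent $i$ is $\varphi_i=g_i/(1+g_i)$, where $g_i=\min\{\gamma_i,1\}$. The *load* of the profile is $D(\gamma)=\sum_i\varphi_i$.

The load bounds the critical level from above, whatever the depth.

**Lemma 2.** If $0<E<\infty$ and $\kappa_s(\gamma)\ge E$, then $D(\gamma/E)\ge1$.

Lower bounds come from $\kappa_s\ge\kappa_1$ and the following description of $\kappa_1$.

**Lemma 3.** Let $0<E<\infty$. Then $\kappa_1(\gamma)\ge E$ if and only if there is a sequence of agents $\pi_0,\pi_1,\dots$ such that
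$$(t'-t-1)\gamma_i\ge E\quad\text{whenever }t<t'\text{ and }\pi_t=\pi_{t'}=i. \tag{3}$$

The sequence $\pi_t$ lists the centres of a moving star. Moving stars were used by Avin et al. (2008) to slow down random walks.

For a common lower bound $\eta(k)$, the usual counting of walks leads to the condition $\sum_k\eta(k)^{n-1}=\infty$. With individual bounds, their minimum can be replaced by their geometric mean.

**Corollary 2.** Let the sequences $\eta_i(k)\in[0,1]$ be nonincreasing. All models with $(\Lambda(k),W(k))\in\mathbf{FJ}[\delta,\varepsilon,s]$ and $w_{ii}(k)\ge c\,\eta_i(k)$ for all $i,k$ are stable if
$$\sum_k\big[\eta_1(k)\cdots\eta_n(k)\big]^{(n-1)/n}=\infty.$$
When the $n$ sequences coincide, this condition is also necessary.

## 5. Power-law fading

**Definition 4.** A profile $\gamma$ is *$s$-safe* if every model (1) satisfying
$$(\Lambda(k),W(k))\in\mathbf{FJ}[\delta,\varepsilon,s],\qquad w_{ii}(k)\ge c\,(k+2)^{-\gamma_i}\qquad\forall i,k$$
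is stable.

Theorem 1, applied to $\gamma(k)=\gamma\ln(k+2)$, gives
$$\gamma\text{ is }s\text{-safe}\iff\kappa_s(\gamma)\le1. \tag{4}$$
In particular, safety does not depend on $\delta,\varepsilon,c$. At depth one it is a scheduling property.

**Theorem 2.** A profile is $1$-safe if and only if the list of periods $a_i=\lfloor1/\gamma_i\rfloor+2$, taken over the agents with $\gamma_i>0$, is not schedulable.

The next result holds at every depth and needs only the shares.

**Theorem 3.** Let $s\ge1$ and $\theta=\max_i\varphi_i$.

1. If $D(\gamma)\le1$ and at most one $\gamma_i$ exceeds $1$, then $\gamma$ is $s$-safe.
2. If $D(\gamma)\ge\min\{5/3,\,(1+\sqrt\theta)^2\}$, then $\gamma$ is not $s$-safe.
3. The load bound $1$ in statement 1 cannot be increased for any $s\ge1$ and $n\ge3$. For $s=1$, the constant $5/3$ cannot be replaced by a smaller constant independent of $n$.

When all shares are small, the load therefore decides safety outside a narrow interval above $1$.

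The only profiles with $D\le1$ excluded from statement 1 have two exponents above $1$ and all others zero. They are unsafe by Theorem 2. The two counterexamples of Proskurnikov et al. (2017), with profiles $(0,\infty,\infty)$ and $(\infty,\infty)$, are of this type.

Periods with $\sum_i1/a_i\ge\sum_{j\ge0}(2^j+1)^{-1}\approx1.264$ are always schedulable (Kawamura and Kobayashi, 2025; Mishra, 2026). By Theorem 2, this is another sufficient condition for a profile to be unsafe. It does not imply the bound $5/3$: the profile $(1,1,\frac12,\frac12)$ has load $5/3$, while $\sum_i1/a_i=7/6$.

**Example 1.** Let $r\ge2$ agents have exponent $\alpha$ and the rest exponent $0$. The profile is $s$-safe if and only if $\alpha\le1/(r-1)$, regardless of $n$ and $s$.

Now let one agent have exponent $\infty$, another $r\ge1$ agents exponent $\alpha$, and the rest exponent $0$. The exact condition becomes $\alpha\le1/(2r-1)$.

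In both cases sufficiency follows from Theorem 3. Necessity follows from Lemma 3 by letting the $r$ agents take turns. In the second case, the agent with exponent $\infty$ takes every other step.

**Example 2.** Safety can depend on the depth. The profile $(\infty,1,\frac13)$ has periods $(2,3,5)$, which are not schedulable (Kawamura and Soejima, 2020), so it is $1$-safe. At depth two, alternate the star with centre $1$ and the chain $1\to3\to2\to0$. From $t=5$ on, the levels alternate between $(0,1,\frac43)$ and $(\frac43,0,1)$. Hence $\kappa_2\ge4/3$, and the profile is not $2$-safe.

Nevertheless, the points at which the load condition is tight are the same for all depths.

**Theorem 4.** Let $s\ge1$, $0<\gamma_i\le1$ for all $i$, and $D(\gamma)=1$. If the numbers $1+1/\gamma_i$ are integers and are the moduli of an exact covering system, then $\kappa_s(\gamma)=1$, so no multiple $\alpha\gamma$ with $\alpha>1$ is $s$-safe. Otherwise $\kappa_s(\gamma)<1$.

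**Corollary 3.** Deciding whether a rational profile is $s$-safe is coNP-hard, both for each fixed $s\ge1$ and for $s=n-1$.

## 6. Proofs

### 6.1 Proofs of Lemmas 1, 2 and 3

A set $U\subseteq\mathbb Z_+^n$ is an *upper set* if $z\in U$ and $z'\ge z$ imply $z'\in U$. Upper sets correspond to monomial ideals. They admit no infinite strictly increasing chain (Dickson's lemma) and no infinite family of members that are pairwise incomparable under inclusion (Maclagan, 2001).

*Proof of Lemma 1.* For a sequence of hierarchies, define finite sets $C_i(t)\subset\mathbb Z_+^n$ by $C_0(t)=\{0\}$ and
$$C_i(0)=\emptyset,\qquad C_i(t+1)=(C_i(t)+\mathbf e_i)\cup C_{p_t(i)}(t),$$
where $\mathbf e_i$ is the $i$th unit vector. These sets do not depend on $\gamma$, and $h_i(t)=\min\{z^\top\gamma:z\in C_i(t)\}$.

For an upper set $U$, let $\ell(U)$ be the supremum of those $t$ for which $C_i(t)\subseteq U$ for some sequence and some agent $i$. The function $\ell$ is monotone under inclusion. If $U=\{z:z^\top\gamma>E\}$ with $E$ finite, then $\ell(U)=\sup\{t:\kappa_s^t(\gamma)>E\}$.

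Suppose the lemma is false. For every $t$ there are then $\gamma$ and $E$ with $\kappa_s^t(\gamma)>E>\kappa_s(\gamma)$, and the corresponding set satisfies $t\le\ell(U)<\infty$. We can thus choose upper sets with $\ell(U_1)<\ell(U_2)<\cdots$.

For $j<j'$, the inclusion $U_j\supseteq U_{j'}$ is impossible. So either $U_j\subsetneq U_{j'}$ or the two sets are incomparable. Ramsey's theorem gives an infinite strictly increasing chain or an infinite incomparable family, a contradiction. ∎

*Proof of Lemma 2.* By homogeneity, assume $E=1$. Along an optimal sequence put $f_i(t)=\min\{h_i(t),1\}$. Then $\max_if_i(t)=1$, and (2) gives
$$f_i(t+1)\le\min\{f_i(t)+g_i,\;f_{p_t(i)}(t)\}.$$
Define
$$\Phi(t)=\sum_{i\in V}\frac{f_i(t)}{1+g_i},\qquad q_i(t)=\frac{f_i(t)+g_i-f_i(t+1)}{1+g_i}\ge0,$$
so that
$$\Phi(t+1)-\Phi(t)=D(\gamma)-\sum_iq_i(t). \tag{5}$$
With $\Delta_i=f_i(t)-f_{p_t(i)}(t)\le1$, we have
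$$q_i(t)\ge\frac{\Delta_i+g_i}{1+g_i}=\Delta_i+(1-\Delta_i)\varphi_i\ge\Delta_i. \tag{6}$$

Start at an agent with $f_i(t)=1$ and follow $p_t$ to node $0$. Along this path the numbers $\Delta_i$ sum to $1$, so $\sum_iq_i(t)\ge1$. If $D(\gamma)<1$, then (5) gives $\Phi(t)\to-\infty$, which contradicts $\Phi\ge0$. ∎

*Proof of Lemma 3.* Suppose (3) holds, and let $p_t$ be the star with centre $\pi_t$. We claim that $h_i(t)\ge E$ if $i$ has not been a centre before time $t$, and that
$$h_i(t)\ge\min\{E,(t-t_i-1)\gamma_i\}$$
if it was last a centre at time $t_i<t$.

The claim holds at $t=0$. If it holds at time $t$, then $h_{\pi_t}(t)\ge E$ by (3). Hence $h_i(t+1)\ge\min\{h_i(t)+\gamma_i,E\}$ for $i\ne\pi_t$, while $h_{\pi_t}(t+1)=0$. This proves the claim at $t+1$. Thus $H(t)\ge h_{\pi_t}(t)\ge E$ for all $t$.

Conversely, let $\kappa_1(\gamma)\ge E$ and take an optimal sequence of depth one. For each $t$ choose $j$ with $h_j(t+1)\ge E$, and put $\pi_t=p_t(j)$. By (2), $h_{\pi_t}(t)\ge E>0$. So $\pi_t$ is an agent, and it is a root because the depth is one. If $\pi_t=\pi_{t'}=i$ with $t<t'$, then $h_i(t+1)=0$, and therefore $E\le h_i(t')\le(t'-t-1)\gamma_i$. ∎

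### 6.2 Proofs of Theorem 1 and Corollaries 1 and 2

We need three technical lemmas. The first refines the row-deficiency argument of Proskurnikov et al. (2017).

**Lemma 4.** A product of $N$ $\gamma$-admissible matrices has norm at most $1-b^Ne^{-\kappa_s(\gamma)}$.

*Proof.* Denote the matrices by $A_t=\Lambda_tW_t$, $0\le t<N$. Put $p_t(i)=0$ if $(\Lambda_t)_{ii}\le1-\delta$. Otherwise let $p_t(i)$ be the next node on a shortest walk from $i$ to such an agent along arcs of weight at least $\varepsilon$. This is a hierarchy of depth $s$.

The vectors $y(t)=\mathbf 1-A_{t-1}\cdots A_0\mathbf 1$ lie in $[0,1]^n$ and satisfy
$$y(t+1)=(I-\Lambda_t)\mathbf 1+\Lambda_tW_ty(t)\ge W_ty(t).$$
Hence $y_i(t+1)\ge\delta$ for a root, and
$$y_i(t+1)\ge\max\{ce^{-\gamma_i}y_i(t),\;\varepsilon y_{p_t(i)}(t)\}$$
for any other agent. By induction, $y_i(t)\ge b^te^{-h_i(t)}$. Lemma 1 gives $h_i(N)\le\kappa_s(\gamma)$ for all $i$, which completes the proof. ∎

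The second lemma turns an optimal sequence of hierarchies into a slowly converging model.

**Lemma 5.** For every profile $\gamma$ there are an agent $r$ and $\gamma$-admissible matrices $A_1,A_2,\dots$ with the following property. If $x\ge0$ and $x_i\ge m\ge0$ for all $i\ne r$, then
$$\|A_t\cdots A_1x\|\ge m\big(1-e^{-\kappa_s(\gamma)}\big)^t\qquad\forall t\ge1.$$

*Proof.* Take an optimal sequence $p_0,p_1,\dots$ and a root $r$ of $p_0$. Put $z(1)=\mathbf 1-\mathbf e_r$. Given $z(t)\ge0$, let $M(t)=\|z(t)\|$ and let $v_t$ be an agent attaining this maximum. Define $A_t$ row by row:

- a root $i$ of $p_t$ has $\lambda_{ii}=0$ and $w_{ii}=1$;
- any other agent has $\lambda_{ii}=1$ and gives weight $\frac12e^{-\gamma_i}$ to itself, $\frac12$ to $p_t(i)$ and $\frac12(1-e^{-\gamma_i})$ to $v_t$. Weights are added when these agents coincide.

This pair is $\gamma$-admissible. Put $z(t+1)=A_tz(t)$. We claim that
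$$M(t)-z_i(t)\le M(t)e^{-h_i(t)}\qquad\forall i. \tag{7}$$
This holds at $t=1$ because $h_r(1)=0$. If it holds at time $t$, then for a non-root
$$M(t)-z_i(t+1)=\tfrac12e^{-\gamma_i}[M(t)-z_i(t)]+\tfrac12[M(t)-z_{p_t(i)}(t)]\le M(t)e^{-h_i(t+1)}.$$
The resulting inequality also holds for a root, where $h_i(t+1)=0$. Thus
$$z_i(t+1)\ge M(t)\big(1-e^{-h_i(t+1)}\big)\qquad\forall i.$$
Since $M(t)\ge M(t+1)$, this proves (7) at $t+1$. Choosing an agent of maximal level also gives $M(t+1)\ge M(t)(1-e^{-\kappa_s(\gamma)})$. It remains to note that $x\ge mz(1)$. ∎

When the profile changes, the optimal sequence changes too. The third lemma allows us to pass from one sequence to the next with little loss.

**Lemma 6.** Suppose two agents $i_1\ne i_2$ satisfy $e^{-\gamma_i}\le\mu<1$. For any $x\ge0$, any agent $r$ and any integer $j\ge1$, some product of at most $j+3$ $\gamma$-admissible matrices maps $x$ to a vector whose entries, except the $r$th, are at least
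$$(1-2^{-j})(1-\mu)^{j+3}\|x\|.$$

*Proof.* Put $\omega_i=\frac12e^{-\gamma_i}$. A *star step* with centre $v$ replaces $x_v$ by $0$ and every other $x_i$ by $\omega_ix_i+(1-\omega_i)x_v$. It is $\gamma$-admissible, with $\lambda_{vv}=0$ and $w_{vv}=1$.

Assume $\|x\|=1$ and apply star steps with centres $\pi_0,\dots,\pi_{J+1}$, chosen as follows. The agent $\pi_0$ has $x_{\pi_0}=1$. The agents $\pi_1,\dots,\pi_J$ alternate between $i_1$ and $i_2$, with $\pi_1\ne\pi_0$. The number $J\in\{j,j+1\}$ is such that $\pi_J\ne r$. Finally, $\pi_{J+1}=r$.

Let $x(t)$ be the vector after $t$ steps. By induction, $x_{\pi_t}(t)\ge(1-\mu)^t$ for $t\le J$. We claim that
$$x_i(J+1)\ge m:=(1-2^{-j})(1-\mu)^{J+1}\qquad\forall i\ne\pi_J.$$
For the remaining member of $\{i_1,i_2\}$, this follows from the step with centre $\pi_J$. Any other agent has been averaged $J$ times in a row, with self-weight at most $1/2$, with values at least $(1-\mu)^J$. Its entry is therefore at least $(1-2^{-J})(1-\mu)^J\ge m$.

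In particular, $x_r(J+1)\ge m$. After the last step, the entry of $\pi_J$ is at least $(1-\mu)m$, and all other entries except the $r$th are at least $m$. ∎

*Proof of Theorem 1.* The sequence $R_k=\exp[-\kappa_s(\gamma(k))]$ is nonincreasing.

Suppose $\sum_kR_k=\infty$, so that $\sum_jR_{jN}=\infty$. The matrices used at times $(j-1)N,\dots,jN-1$ are $\gamma(jN)$-admissible. By Lemma 4, their product has norm at most $1-b^NR_{jN}$. The product of these bounds tends to zero, which proves stability.

Suppose now that $\sum_kR_k<\infty$. By Cauchy condensation, $\sum_j2^jR_{2^j}<\infty$. Choose $j_0\ge3$ such that $R_{2^j}\le2^{-j}$ for $j\ge j_0$. We construct an unstable model, taking $u=0$ and $x(0)=\mathbf 1$. For $k<2^{j_0}$, use star steps centred at a maximal entry of $x(k)$. These keep $x(k)\ne0$.

Let $j\ge j_0$, $\gamma=\gamma(2^j)$ and $E=j\ln2\le\kappa_s(\gamma)$. If $\gamma^*$ is the second largest entry of $\gamma$, Lemma 2 gives
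$$1\le D(\gamma/E)\le\tfrac12+(n-1)\gamma^*/E.$$
Hence $\gamma^*\ge E/(2n)$, and Lemma 6 applies with $\mu_j=2^{-j/(2n)}$.

On the interval $2^j\le k<2^{j+1}$, first apply Lemma 6 with the agent $r$ supplied by Lemma 5. This takes at most $j+3<2^j$ steps. Fill the rest of the interval with the matrices of Lemma 5. All these matrices are $\gamma(k)$-admissible, since $\gamma(k)\ge\gamma$. We obtain
$$\|x(2^{j+1})\|\ge(1-2^{-j})(1-\mu_j)^{j+3}(1-R_{2^j})^{2^j}\,\|x(2^j)\|.$$
The factors are positive, and the series $\sum_j2^{-j}$, $\sum_j(j+3)\mu_j$ and $\sum_j2^jR_{2^j}$ converge. The infinite product of the factors is therefore positive, so $x(k)\not\to0$. ∎

*Proof of Corollary 1.* Lemma 4 gives
$$\rho\le(1-b^Ne^{-\kappa_s(\gamma)})^{1/N}\le1-b^Ne^{-\kappa_s(\gamma)}/N.$$
Lemma 5 with $x=\mathbf 1$ gives $\rho\ge1-e^{-\kappa_s(\gamma)}$. ∎

*Proof of Corollary 2.* Let $\bar\gamma$ be the mean entry of a profile. If $\bar\gamma$ and $E$ are finite and $0<E\le\kappa_s(\gamma)$, then Lemma 2 and concavity give
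$$1\le\sum_i\frac{\gamma_i}{E+\gamma_i}\le\frac{n\bar\gamma}{E+\bar\gamma}.$$
Hence $\kappa_s(\gamma)\le(n-1)\bar\gamma$, which is trivial for $\bar\gamma=\infty$. When all entries coincide, equality follows from Lemma 3 with the agents taking turns. Now apply Theorem 1 to $\gamma_i(k)=-\ln\eta_i(k)$. ∎

### 6.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For $\gamma_i>0$ and an integer $d\ge1$, the inequality $(d-1)\gamma_i>1$ is equivalent to $d\ge a_i$. A schedule for $(a_i)$ therefore satisfies (3) with
$$E=\min\{2,\min_i(a_i-1)\gamma_i\}>1.$$
Conversely, in a sequence satisfying (3) with $E>1$, each agent with $\gamma_i=0$ occurs at most once. A tail of that sequence is then a schedule for $(a_i)$. The claim follows from Lemma 3 and (4). ∎

*Proof of Theorem 3, statement 1.* Suppose $\kappa_s(\gamma)\ge E>1$, with $E$ finite. By Lemma 2,
$$1\le D(\gamma/E)\le D(\gamma)\le1.$$
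Dividing an exponent in $(0,1]$ by $E$ strictly decreases its share, so no exponent lies in $(0,1]$. Then at most one exponent is nonzero and $D(\gamma)\le1/2$, a contradiction.

*Statement 2.* We adapt the folding technique of pinwheel scheduling (Kawamura, 2026; Kawamura et al., 2025). Density bounds for large periods are also known from that literature. The argument for $(1+\sqrt\theta)^2$ is of the same kind and is included for completeness.

Call a list of positive shares *feasible* if there is an infinite sequence of indices in which any two occurrences of $i$ are more than $1/\varphi_i$ steps apart. Since $1/\varphi_i\ge1+1/\gamma_i$, such a sequence is a schedule for $(a_i)$. By Theorem 2 and $\kappa_s\ge\kappa_1$, it suffices to show that the positive shares of $\gamma$ are feasible. We use two observations.

- Any $m$ shares exceeding $1/m$ are feasible, since they can take turns.
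- Suppose $j$ shares, each at least $\alpha$, are *merged* into one share $j\alpha$. If the new list is feasible, so is the old one: the $j$ indices take turns in the slots of the merged index. The same implication holds for deleting a share.

*Folding* at a threshold $\tau>0$ is the following procedure. While at least two shares are at most $\tau$, take the two smallest, $\alpha\le\beta$. Merge them into $2\alpha$ if $\beta\le2\alpha$, and delete $\alpha$ otherwise.

Each step lowers the sum by at most $\beta-\alpha$ and raises the smallest share from $\alpha$ to at least $\beta$. The losses telescope, so their total is less than both $\tau$ and the final smallest share. Let $B$ be the final sum of the shares exceeding $\tau$. Then
$$B>D-2\sigma\ \text{ if a share }\sigma\le\tau\text{ remains},\qquad B>D-\tau\ \text{ otherwise}. \tag{8}$$
All newly created shares are at most $2\tau$.

Let $D\ge5/3$ and fold at $\tau=1/4$. All shares remain at most $1/2$ and $B>7/6$, so at least three shares exceed $1/4$. If four do, or if three exceed $1/3$, the list is feasible.

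Otherwise exactly three shares exceed $1/4$, and the smallest of them is at most $1/3$. The other two exceed $1/3$, because $B>7/6=\frac12+\frac13+\frac13$. Also $B\le4/3$, so by (8) a share $\sigma>1/6$ remains. Merging it with the smallest of the three gives a third share exceeding $1/3$, and the list is feasible.

Now let $D\ge(1+\sqrt\theta)^2$. Fold at $\tau=\theta/2$ and delete the remaining small share, if any. The shares now lie in $(\theta/2,\theta]$, and (8) gives $B>1+2\sqrt\theta$. Put $m=\lceil\theta^{-1/2}\rceil$. Sort the shares in nonincreasing order and cut them into consecutive blocks, closing a block as soon as its size times its last share exceeds $1/m$. The final block may stay open.

Consider a block of size $j$ with first share $\beta$ and last share $\alpha$. Since it was not closed earlier, $(j-1)\alpha\le1/m$, whence $j-1\le2/(m\theta)$. Its sum is at most
$$j\alpha+(j-1)(\beta-\alpha)\le\frac1m+\theta+\frac{2(\beta-\alpha)}{m\theta}.$$
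For an open block the term $\theta$ can be dropped. The differences $\beta-\alpha$ add up to at most $\theta/2$. If fewer than $m$ blocks were closed, we would have
$$B\le1+(m-1)\theta+1/m\le1+2\sqrt\theta,$$
a contradiction. Merging each of $m$ closed blocks gives $m$ shares exceeding $1/m$.

*Statement 3.* For $n\ge3$, take all exponents equal to some $\alpha\in(\frac1{n-1},1]$. This profile is unsafe by Corollary 2, and its load tends to $1$ as $\alpha\downarrow\frac1{n-1}$.

For the second claim we use the doubling argument of Kawamura and Soejima (2020). Put $L_j=3\cdot2^j-1$ and
$$\gamma=(1,\,1,\,1/L_0,\,1/L_1,\dots,1/L_{n-3}).$$
The load is $1+\frac13+\frac16+\dots+\frac1{3\cdot2^{n-3}}$, which tends to $5/3$. The periods are $3,3,L_0+2,\dots,L_{n-3}+2$.

We show that the first $j+2$ agents can fill at most $L_j$ consecutive steps. This is clear for $j=0$. Assume it for $j$, and consider a stretch filled by the first $j+3$ agents. Two consecutive occurrences of agent $j+3$ would enclose at least $L_j+1$ steps, which the others cannot fill. So this agent occurs at most once, and the stretch has length at most $2L_j+1=L_{j+1}$.

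The periods are thus not schedulable, and $\gamma$ is $1$-safe by Theorem 2. ∎

### 6.4 Proofs of Theorem 4 and Corollary 3

*Proof of Theorem 4.* Theorem 3 and (4) give $\kappa_s(\gamma)\le1$. An exact covering system with moduli $1+1/\gamma_i$ yields a sequence satisfying (3) with $E=1$, so in that case $\kappa_s(\gamma)=1$.

Conversely, let $\kappa_s(\gamma)=1$ and use the notation from the proof of Lemma 2. Since $D=1$, the function $\Phi$ is nonincreasing. Each $f_i(t)$ is either $1$ or a nonnegative integer combination of the exponents that is less than $1$, so it takes finitely many values. Hence $\Phi$ is eventually constant, and from then on $\sum_iq_i(t)=1$.

At such a time, $q_i(t)=0$ off the path considered in that proof, and (6) holds with equality on the path. Since $\varphi_i>0$, every agent on the path has $\Delta_i=1$. These numbers sum to $1$, so the path contains a single agent $\pi_t$. Consequently,
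$$f_{\pi_t}(t)=1,\qquad f_{\pi_t}(t+1)=0,\qquad f_i(t+1)=f_i(t)+\gamma_i\quad(i\ne\pi_t).$$

As $f_i\le1$, every agent occurs infinitely often in $(\pi_t)$. Consecutive occurrences $t<t'$ of agent $i$ satisfy $(t'-t-1)\gamma_i=1$. Thus $1+1/\gamma_i$ is an integer, and the occurrences of $i$ form a progression with this difference. The corresponding residue classes partition all large integers, and hence all of $\mathbb Z$. ∎

*Proof of Corollary 3.* Given integers $a_1,\dots,a_n\ge2$ with $\sum_i1/a_i=1$, it is NP-complete to decide whether they are the moduli of an exact covering system. This is the dense pinwheel problem (Kleinberg and Mishra, 2026, Corollary 5.1).

Put $\gamma_i=1/(a_i-1)$ and $Q=\prod_i(a_i-1)$, so that $D(\gamma)=1$. All finite levels are multiples of $1/Q$. By Theorem 4, $\kappa_s(\gamma)=1$ if an exact covering system exists, and $\kappa_s(\gamma)\le1-1/Q$ otherwise. The profile $(1+1/Q)\gamma$ is computable in polynomial time. By (4), it is $s$-safe exactly when no such system exists. ∎

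## 7. Conclusions

For time-varying FJ models whose frozen networks lie in a fixed class $\mathbf{FJ}[\delta,\varepsilon,s]$ with $\varepsilon\le1/2$, we have characterized the nonincreasing lower bounds on self-confidence that guarantee stability. For power laws, each agent contributes an additive share to the load. A load of at most $1$ is safe, except when two exponents exceed $1$, and a load of at least $5/3$ is never safe.

Two quantitative questions are not settled here. The proof of Lemma 1 gives no explicit value of $N$. The constant $5/3$ is shown to be optimal only at depth one, and Example 2 suggests that a smaller constant may suffice for deeper networks.

## References

Abedinzadeh, M.H. and Akyol, E. (2025). Stability and robustness of time-varying opinion dynamics: a graph-theoretic approach. arXiv:2510.01580.

Avin, C., Koucký, M., and Lotker, Z. (2008). How to explore a fast-changing world. In *Proc. ICALP*, 121–132.

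Blondel, V.D., Hendrickx, J.M., Olshevsky, A., and Tsitsiklis, J.N. (2005). Convergence in multiagent coordination, consensus, and flocking. In *Proc. IEEE CDC*, 2996–3000.

DeGroot, M.H. (1974). Reaching a consensus. *J. Amer. Statist. Assoc.*, 69, 118–121.

Friedkin, N.E. and Johnsen, E.C. (1999). Social influence networks and opinion change. *Advances in Group Processes*, 16, 1–29.

Kawamura, A. (2026). Proof of the density threshold conjecture for pinwheel scheduling. *Proc. Natl. Acad. Sci.*, 123(32), e2530214123.

Kawamura, A. and Kobayashi, Y. (2025). A computer-assisted proof of the optimal density bound for pinwheel covering. arXiv:2510.06533.

Kawamura, A., Kobayashi, Y., and Kusano, Y. (2025). Pinwheel covering. In *Proc. CIAC*, LNCS 15680, 185–199.

Kawamura, A. and Soejima, M. (2020). Simple strategies versus optimal schedules in multi-agent patrolling. *Theoret. Comput. Sci.*, 839, 195–206.

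Kleinberg, R. and Mishra, A. (2026). NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

Lorenz, J. (2007). Convergence of products of stochastic matrices with positive diagonals and the opinion dynamics background. arXiv:0708.3177.

Maclagan, D. (2001). Antichains of monomial ideals are finite. *Proc. Amer. Math. Soc.*, 129, 1609–1615.

Mishra, A. (2026). An optimal density bound for discretized point patrolling. In *Proc. SODA*, 2846–2875.

Nowak, T. (2013). Asymptotic consensus without self-confidence. arXiv:1301.3784.

Proskurnikov, A.V., Tempo, R., Cao, M., and Friedkin, N.E. (2017). Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900.

Xia, Z., Du, J., Jiang, C., Poor, H.V., Han, Z., and Ren, Y. (2024). On inhomogeneous infinite products of stochastic matrices and applications. arXiv:2401.14612.
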